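\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\al{\alpha}
\def\E{{\bf E}}
\def\Pr{{\bf P}}
\def\ord{{\cal O}}
\def\res{{\cal R}}
\def\lh{\hat\lambda}
\def\mh{\hat m}
\def\Yb{\bar Y}
\def\mb{\bar\mu}

\begin{document}

\title{Preferential Attachment Trees with Non-negative Exponent\\
Can Be Approximately Sampled in Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the parallel time needed to generate a network in which each new node
makes one link, choosing its target with probability proportional to the power
$\al$ of the degree. Machta and Machta found logarithmically many steps for
$0<\al<1$, doubly logarithmically many for $\al=1$ and a constant number for
$\al>1$, and proposed a complexity transition at $\al=1$. We prove that, for
every fixed $\al\ge0$ and $A>0$, the labeled network on $N$ nodes can be sampled
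to total variation error $\ord((\log N)^{-A})$ by non-uniform Boolean circuits
of constant depth and polynomial size. This corresponds to constant time on a
concurrent write parallel machine supplied with fixed tables. If long sums are
counted as single steps, as in the earlier algorithms, we obtain exact samples
for every real $\al$, in a constant number of steps with probability tending to
one. In both of these senses the proposed transition is absent.
\end{abstract}

\maketitle

\section{Introduction}

A network that grows one node at a time need not have a long history in any
computational sense. In the model of Barab\'asi and Albert~\cite{BA}, each
arriving node links to an older one with probability proportional to its degree.
Krapivsky, Redner and Leyvraz~\cite{KRL,KR} replaced the degree by its power
$\al$ and found a structural transition. Degrees stay small for $\al<1$, while
for $\al>1$ one ``gel'' node collects nearly all links. It is natural to ask
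whether the depth of the network, meaning the parallel time required to sample
it, changes at the same point.

Machta and Machta~\cite{MM} argued that it does. They gave an exact algorithm
taking $\ord(\log N)$ steps for $0\le\al<1$, an exact algorithm taking
$\ord(\log\log N)$ steps for $\al=1$, and an algorithm with a fixed error
probability taking a constant number of steps for $\al>1$. Away from $\al=1$
these counts rest on mean field and scaling arguments, and each step includes
sums over the whole network. The authors noted that a constant time algorithm
for $\al<1$ would change their conclusion, and they left the case $\al<0$ open.

Later work has concentrated on total work and on practical machines. There are
simple generators for the linear model~\cite{BB}, including ones that need no
communication between processors~\cite{SS}. For nonlinear kernels, Allendorf,
Meyer, Penschuck and Tran~\cite{AMPT} proved an expected running time
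$\ord((\sqrt N+N/p)\log p)$ on $p$ processors. We know of no published
improvement of the depth bounds of Ref.~\cite{MM}. Constant depth samplers are
known for other objects, such as random permutations~\cite{MV,Ha,Vi} and
trajectories of a fixed finite Markov chain~\cite{Zh}.

Here we show that constant depth suffices for every fixed $\al\ge0$, even when
long sums are not available as elementary operations. The sampler uses
polynomially many processors, concurrent writing and tables that do not depend
on the random bits. Its error in total variation is smaller than any prescribed
inverse power of $\log N$. We also give a much simpler algorithm that does use
long sums. It is exact, covers all real $\al$, and finishes in a constant number
of steps with probability tending to one.

The main difficulty is the range $0<\al<1$. There we give each node a hidden
attachment rate that is unaffected by the links it receives. Once the rates and
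the birth times are known, all nodes can choose their parents simultaneously.
The birth times depend on the sum of the rates, and a constant depth circuit
cannot add so many numbers. However, the sum is only needed to within a small
fraction of its standard deviation, and we can sample such an estimate together
with the summands.

Sections~\ref{sec:model} and \ref{sec:comp} define the networks and the model of
computation and state the results. The algorithms are in Sec.~\ref{sec:alg}, and
Sec.~\ref{sec:eff} completes their analysis. Open questions are collected in
Sec.~\ref{sec:disc}.

\section{Preferential Attachment Models}
\label{sec:model}

We use the conventions of Ref.~\cite{MM}. Node $0$ starts with a loop and has
degree two. At time $t\ge1$, node $t$ chooses the parent $n<t$ with probability
\begin{equation}
\frac{F(k_n(t))}{Z(t)},\qquad Z(t)=\sum_{j<t}F(k_j(t)),
\end{equation}
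where the degrees $k_j(t)$ sum to $2t$. A sample is the list of parents of nodes
$1,\dots,N-1$, and $P_N$ denotes its law. Unless stated otherwise the kernel is
$F(k)=k^\al$.

The model has a standard embedding in continuous time~\cite{AK,OS,RTV}.
Independently of all other nodes, a node of degree $k$ waits an exponential time
of rate $F(k)$ and then acquires a child. Numbering the nodes in order of birth
gives $P_N$. We need two elementary estimates. For independent waiting times of
rates $r_i$ and any $\theta>0$, Markov's inequality gives
\begin{equation}
\label{eq:fast}
\Pr(\text{their sum is at most }T)\le e^{\theta T}\prod_i\frac{r_i}{r_i+\theta}.
\end{equation}
If always $Z(t)\ge\kappa t$, the time to reach $N$ nodes is dominated by the
maximum of $N-1$ independent exponentials of rate $\kappa$, so
\begin{equation}
\label{eq:slow}
\Pr(\text{there are fewer than $N$ nodes at time }T)\le Ne^{-\kappa T}.
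\end{equation}

\section{Computation in Constant Depth}
\label{sec:comp}

Throughout, $N$ is large and $L=\ln N$. A quantity is \emph{polynomial} if it is
bounded by a fixed power of $N$, \emph{polylog} if it is bounded by a fixed power
of $L$, and \emph{negligible} if it is $\ord(N^{-c})$ for every $c$. The error of
a sampler is its total variation distance from the desired law.

Our circuits take fair random bits as input and have polynomially many AND, OR
and NOT gates of unbounded fan-in. Constant depth for such circuits corresponds
to constant time on a parallel random access machine (PRAM) with concurrent
writing and polynomially many processors~\cite{SV}. The circuits are
non-uniform: they may contain tables of polynomial size that depend on $N$ and
the fixed parameters. The following tasks can be done in constant depth.
\begin{enumerate}
\item[(F1)] Evaluating any function of $\ord(\log N)$ bits by table, reading an
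array at a computed address, and finding the least of polynomially many numbers.
\item[(F2)] Deciding reachability in a directed graph of polylog size, and
sorting, adding or multiplying polylog many numbers of polylog length. These
problems are solvable in nondeterministic logarithmic space (for products see
Ref.~\cite{HAB}). For each $\eta>0$, every such problem on $b$ bits has constant
depth circuits of size $2^{\ord(b^\eta)}$~\cite{Ne,AHMPS}.
\item[(F3)] Listing in order the marked entries of a polynomial array, provided
only polylog many are marked~\cite{FKPS}.
\item[(F4)] Sampling a uniform permutation of polynomially many objects with
negligible error~\cite{MV,Ha,Vi}. (For at most $L^2$ objects, sort random keys.)
\end{enumerate}

Adding $N$ numbers of $\ord(\log N)$ digits is not such a task. It takes PRAM
time $\Theta(\log N/\log\log N)$~\cite{CV,BH}. By a \emph{counting round} we mean
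either a constant depth computation or the evaluation of polynomially many sums
of polynomial length. Each iteration of the nonlinear algorithms of
Ref.~\cite{MM} evaluates such sums when it updates degrees and normalizations.
Our main result does without them.

\begin{theorem}
\label{th:main}
Fix $\al\ge0$ and $A>0$. There are non-uniform circuits of constant depth and
polynomial size that sample $P_N$ with error $\ord((\log N)^{-A})$. For $\al=0$
and $\al=1$ the error can be made $\ord(N^{-A})$. The depth and the exponent of
the size may depend on $\al$ and $A$.
\end{theorem}

\begin{theorem}
\label{th:exact}
Let $F$ be a positive kernel whose values are available to any required relative
precision. In each case below there is an algorithm whose output has exactly the
law $P_N$, and which stops after a constant number of counting rounds except with
the stated probability.
\begin{enumerate}
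\item[(a)] $F(k)=\ord(k)$, which includes every real $\al\le1$: probability
$\ord(N^{-c})$, for any fixed $c>0$.
\item[(b)] $F(k)=k^\al$ with $\al>1$: probability $\ord((\log N)^{-1/8})$.
\end{enumerate}
\end{theorem}

We describe the algorithms for Theorem~\ref{th:main} with real numbers and treat
rounding in Sec.~\ref{sec:round}.

\section{Parallel Algorithms for Preferential Attachment}
\label{sec:alg}

\subsection{Exact Sampling by Addresses}
\label{sec:exact}

We begin with the simplest method. Give the root the empty address, and give the
$i$th child of the node with address $u$ the address $ui$. The \emph{weight} of
$u=i_1\cdots i_d$ is $\omega(u)=\prod_j(i_j+1)$. Since
\[
\sum_u\omega(u)^{-2}=\sum_{d\ge0}(\pi^2/6-1)^d<3,
\]
at most $3W^2$ addresses have weight at most $W$. The birth time $B(u)$ is a sum
of $i_1+\dots+i_d\le\omega(u)$ waiting times, each a function of one uniform
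random number.

Fix a polynomial $W$. The algorithm reads $\ord(\log N)$ digits of the relevant
uniform numbers, computes an interval containing $B(u)$ for every $u$ of weight
at most $2W$, and ranks these intervals. This takes a constant number of counting
rounds. Suppose $N$ addresses of weight at most $W$ have disjoint intervals lying
below all the others. Then the algorithm outputs their tree, labeled by rank.
Otherwise it simulates the process sequentially with the \emph{same} uniform
numbers, reading more digits as needed.

Passing from a node to its first child or its next sibling at most doubles the
weight. Hence every address of weight above $2W$ is born after some address of
weight in $(W,2W]$. In either branch, therefore, the output consists of the true
first $N$ nodes, and its law is exactly $P_N$.

Suppose $F(k)=\ord(k)$ and rescale so that $F(k)\le k/2$. The wait for an $l$th
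child then has rate at most $l$, even at the root. At least half of the nodes
have degree one or two, so $Z(t)\ge\kappa t$ for some $\kappa>0$. By
Eq.~\eqref{eq:slow}, there are $N+1$ nodes at time $T=(c+1)L/\kappa$ except with
probability $\ord(N^{-c})$. Equation~\eqref{eq:fast} with $\theta=5$ gives
\begin{equation}
\sum_u\omega(u)\Pr(B(u)\le T)\le e^{5T}\sum_{d\ge0}
\Big[\sum_{i\ge1}\frac{120}{(i+2)(i+3)(i+4)(i+5)}\Big]^d=3e^{5T},
\end{equation}
because the bracket equals $2/3$. With $W=N^ce^{5T}$, all nodes born by time $T$
have weight at most $W$ except with probability $3N^{-c}$. Since $Z(t)\le t$, the
first $N$ gaps between births exceed $N^{-c-2}$ except with probability $N^{-c}$.
With a similar exception, all the uniform numbers used are inverse polynomially
far from $0$ and $1$. Then $\ord(\log N)$ digits fix every waiting time to
relative error $N^{-c-4}$, which separates the intervals. (A waiting time above
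$2T$ need only be recorded as such.) This proves Theorem~\ref{th:exact}(a).
Part (b) is proved in Sec.~\ref{sec:effsuper}.

\subsection{Three Subroutines}

From now on long sums are forbidden. Both nonlinear algorithms start from a small
seed network.

\begin{lemma}
\label{lem:seed}
If $\al\ge0$ and $M$ is polylog, then $P_M$ can be sampled in constant depth with
error $\ord(1/M)$.
\end{lemma}

\begin{proof}
Draw $M^5$ independent \emph{scripts}. For each $k\le M+1$, script $x$ holds a
waiting time of rate $F(k)$ and a pointer $c(x,k)$ to a uniformly chosen script.
Node $0$ follows script $1$ from $k=2$. When a node following $x$ leaves degree
$k$, its new child follows $c(x,k)$. Until a script is reused, the first $M+1$
nodes evolve as in the embedded process. Note that $t\le Z(t)\le(2M)^{\al+1}$ for
$t\le M$. So, except with probability $\ord(1/M)$, the pointers of these nodes
are distinct and avoid script $1$, and their births occur before time $M$ and at
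least $M^{-\al-3}$ apart.

Join each pair $(x,k)$ to $(x,k+1)$ and to $(c(x,k),1)$ by edges whose length is
the corresponding waiting time. The distance from $(1,2)$ to $(y,1)$ is the first
time script $y$ is handed out. Round all lengths up to multiples of $M^{-\al-5}$.
No distance decreases, and the paths to nodes $1,\dots,M-1$ have fewer than $M$
edges. The $M-1$ nearest scripts and their order are therefore unchanged. Rounded
distances up to $M+1$ are found by reachability among triples
$(x,k,\text{time})$, so (F2) applies. The parent of a node is the only one of the
$M$ nodes with a pointer to its script.
\end{proof}

\begin{lemma}
\label{lem:sort}
For polynomial $n$, one can sample in constant depth $n$ independent uniform
numbers in sorted order. One can also sample $n$ independent letters from a
tabulated law on a polylog alphabet, together with the total for each letter.
\end{lemma}

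\begin{proof}
We use the classical splitting of order statistics~\cite{De}. Set $U_0=0$ and
$U_{n+1}=1$. Recursively split an index interval $[a,b]$ at
$c=\lfloor(a+b)/2\rfloor$ and put $U_c=U_a+B(U_b-U_a)$, where $B$ is a fresh
${\rm Beta}(c-a,b-c)$ variable. Each $U_i$ is a sum of $\ord(\log N)$ products of
$\ord(\log N)$ factors $B$ or $1-B$. Which factors occur depends only on $(n,i)$,
so (F1) and (F2) compute all $U_i$ at once. For the second claim, convert the
$U_i$ to letters by thresholds, read the totals from the places where the letter
changes, and shuffle by (F4).
\end{proof}

The third subroutine samples many paths together with estimates of their totals.

\begin{lemma}
\label{lem:paths}
Let $X=(X_0,\dots,X_J)$ be a Markov chain on a set $S$, with tabulated and
possibly time dependent transition probabilities. Let
$\phi_1,\dots,\phi_J\in[0,H]$ each be a function of one coordinate of $X$.
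Suppose $J$, $|S|$, $H$ and the integer $w$ are polylog, and $n$ is polynomial.
In constant depth one can sample independent copies $X^1,\dots,X^n$ and numbers
$W_a$ such that
\begin{equation}
\label{eq:paths}
\E\Big(\sum_{l\le n}[\phi_a(X^l)-\E\phi_a]-W_a\Big)^2\le
H^2\Big(\frac{4(J+1)^2|S|^2n}{\sqrt w}+w\Big).
\end{equation}
\end{lemma}

\begin{proof}
Generate the paths in independent groups of $w$. Add a level $-1$ with one dummy
state and $w$ \emph{seats}, one for each path of the group. At level $j\ge0$,
state $y$ has seats $(x,r)$ for
$1\le r\le c_j(x,y)=\lfloor w\Pr(X_{j-1}=x,X_j=y)\rfloor$. Every seat, occupied
or not, carries an independent \emph{instruction}, which is a next state drawn
from the appropriate transition law.

A seated path at state $x$ and level $j-1$ obeys its instruction $y$. Suppose its
seat is the $r$th, in a fixed order, of the seats of $x$ with that instruction.
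If $r\le c_j(x,y)$, the path takes seat $(x,r)$ of $y$. Otherwise it
\emph{stands} from then on, and uses private instructions drawn in advance for
every level and state. No two paths share a seat, and the occupancy of a level is
determined by earlier levels. Thus the paths are independent copies of $X$. They
can be traced by (F2).

State $x$ has at most $w\Pr(X_{j-1}=x)$ seats. The number of these with
instruction $y$ is binomial, with mean below $c_j(x,y)+1$ and variance at most
$w$. Its expected excess over $c_j(x,y)$ is at most $2\sqrt w$. At any level, the
expected number of standing paths is therefore at most $2(J+1)|S|^2\sqrt w$. A
level has at most $w$ seats, so the same bound holds for empty seats.

Write the martingale expansion
$\phi_a-\E\phi_a=\sum_{j=0}^Jd_j(X_{j-1},X_j)$, where $|d_j|\le H$. Let $W_a$ be
the sum of $d_j(x,\text{instruction})$ over $j$ and over all seats of level $j-1$
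in all complete groups. Within a group, the error consists of the terms of
standing paths minus the terms of empty seats. Given the earlier levels, these
terms are independent and centered. So the error of a group has mean zero and
variance at most $4(J+1)^2|S|^2H^2\sqrt w$. The fewer than $w$ remaining paths are
drawn privately and add variance at most $wH^2$. This gives Eq.~\eqref{eq:paths}.

Finally, for each level and state, draw the instructions of all groups together
by Lemma~\ref{lem:sort}. Then $W_a$ is a tabulated linear combination of polylog
many known totals.
\end{proof}

\subsection{The Algorithm for Sublinear Kernels}
\label{sec:sub}

Let $0<\al<1$ and $T=\lceil2L\rceil$. We first remove the dependence of a node's
rate on its own children. For $\al=1$ this is done by the classical description
of the Yule process as a mixed Poisson process~\cite{Ke}. Our version uses moment
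sequences studied by Bertoin and Yor~\cite{BY} and Berg~\cite{Be}, and is close
in spirit to the Poisson intertwinings of Miclo and Patie~\cite{MP}.

Let $D_s$, $0\le s\le T$, be the degree of an auxiliary node started at degree
$k$. Given $D$, take a positive variable $R$ and an independent non-decreasing
process $\sigma$ with independent increments and $\sigma_0=0$, such that for
$x>-1$
\begin{equation}
\label{eq:hidden}
\E[R^x|D]=\Big[\frac{\Gamma(D_T+x)}{\Gamma(D_T)}\Big]^\al,\qquad
\E[e^{-x(\sigma_b-\sigma_a)}|D]=\exp\Big(-\int_a^b[(D_s+x)^\al-D_s^\al]\,ds\Big).
\end{equation}
The first law exists because the logarithm of a Gamma variable is infinitely
divisible. Between jumps of $D$, the second is that of a tempered stable
subordinator. We call the non-decreasing function
$\lambda(s)=Re^{-(\sigma_T-\sigma_s)}$ a \emph{profile} of initial degree $k$.

\begin{lemma}
\label{lem:cox}
A Poisson process on $[0,T]$ with the random intensity $\lambda$ has the same law
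as the jump times of $D$.
\end{lemma}

\begin{proof}
Let $Q$ be the law of $(R,\sigma)$ when $D\equiv k$. For
$0=b_0<b_1<\dots<b_n<b_{n+1}=T$,
\[
\prod_{i=1}^n\lambda(b_i)=R^n\exp\Big(-\sum_{i=1}^n
i(\sigma_{b_{i+1}}-\sigma_{b_i})\Big).
\]
Hence Eq.~\eqref{eq:hidden} gives
\[
e^{-F(k)T}\,\E_Q\prod_{i=1}^n\lambda(b_i)=\prod_{i=0}^{n-1}F(k+i)\,
\exp\Big(-\sum_{i=0}^nF(k+i)(b_{i+1}-b_i)\Big),
\]
which is the density for $D$ to jump exactly at $b_1,\dots,b_n$. So
$e^{-F(k)T}\prod_i\lambda(b_i)\,db\,dQ$ is a probability law under which $b$ is
distributed as the jump times of $D$. Given $b$, it tilts $Q$ by $R^n$ and by the
exponential above, and this produces exactly the law in Eq.~\eqref{eq:hidden}.
Given $(R,\sigma)$, the density of $b$ is proportional to $\prod_i\lambda(b_i)$,
so $b$ is Poisson with intensity $\lambda$.
\end{proof}

Next we summarize a profile by a small Markov chain. Put
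$K=\lceil L^{2/(1-\al)}\rceil$, $H=12K$ and
\begin{equation}
\label{eq:delta}
\delta=1/\lceil H^2TL^{3A}\rceil,\qquad J=T/\delta,\qquad s_j=j\delta,
\qquad h=\delta/(J+1).
\end{equation}
Let $\langle x\rangle=h\lfloor x/h+U\rfloor$, with a fresh uniform $U$ at each
use. Define
\[
\ell_J=\langle\ln R\rangle,\qquad
\ell_{j-1}=\ell_j-\langle\sigma_{s_j}-\sigma_{s_{j-1}}\rangle,\qquad
\lh_j=e^{\ell_j},
\]
so that $|\ell_j-\ln\lambda(s_j)|\le\delta$. The sequence $(D_{s_j},\ell_j)$ is
the \emph{outline} of the profile. Given the degrees $D_{s_j}$, the variable $R$
and the pieces of $(D,\sigma)$ between grid points are independent, and each
depends only on the adjacent degrees. Thus the outline, read from $j=J$ down to
$0$, is a Markov chain.

For $k\le K$, the outline stays in the polylog set
\[
S=\{1,\dots,2K\}\times\big(h\mathbb Z\cap[-2L^2,\ln(10K)]\big)
\]
except with negligible probability. Indeed, Eq.~\eqref{eq:fast} with $\theta=1$
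gives $\Pr(D_T>2K)\le e^{T-L^2/4}$. When $D_T\le2K$ we have
$\E[R^K|D]\le(3K)^K$, so $R>9K$ has probability at most $3^{-K}$. Taking $x=-1/2$
in Eq.~\eqref{eq:hidden} gives $\E\lambda(0)^{-1/2}\le2e^T$, which handles the
lower limit.

\emph{Henceforth profiles are conditioned on their outlines staying in $S$.} The
outline is still a Markov chain, and now $\lambda,\lh\le H$ and
$|\lh_j-\lambda(s_j)|\le H\delta$. Let $m_k(s)=\E\lambda(s)$ for initial degree
$k$. For $k=1$ write $m=m_1$ and $\mh_a=\E\lh_a$. Before the conditioning,
Lemma~\ref{lem:cox} and comparison with a Yule process give
$\E\lambda(s)=\E F(D_s)\in[1,ke^s]$ and $\E R^2\le k(k+1)e^{2T}$. The
conditioning therefore changes the means negligibly, and
\begin{equation}
\label{eq:m}
1/2\le m_k(s)\le H,\qquad m(s)\le2e^s.
\end{equation}

For a bounded function $f$ on $[0,T]$, let $\res f$ be the solution of the
renewal equation
\[
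Y(\tau)=f(\tau)+\int_0^\tau m(\tau-s)Y(s)\,ds.
\]
The map $\res$ is linear and preserves order, and Eq.~\eqref{eq:m} gives
$(\res1)(\tau)\le e^{3\tau}$.

The seed has $M=w^2$ nodes, where $w$ is a polylog integer chosen in
Sec.~\ref{sec:effsub}. By Eqs.~\eqref{eq:fast} and \eqref{eq:slow}, its degrees
$k_v$ are at most $K$ except with negligible probability. Restart the clock when
the seed is complete, and call $I_j=(s_{j-1},s_j]$ the $j$th \emph{cell}. Define
\[
\Yb=\res\Big(\sum_{v<M}m_{k_v}\Big),\qquad \mb_j=\int_{I_j}\Yb,
\]
and let $\bar n_j$ be an integer within $1$ of $\mb_j$, computed from the seed.
The function $\Yb$ is non-decreasing, and
\begin{equation}
\label{eq:ybar}
M/2\le\Yb\le MHe^{3T},\qquad M\delta/2\le\mb_j\le\delta\,\Yb(s_j).
\end{equation}
The algorithm has four stages. If an instruction cannot be carried out within the
allotted size, the output is arbitrary.
\begin{enumerate}
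\item Sample the seed by Lemma~\ref{lem:seed}. Give each seed node $v$ an outline
of initial degree $k_v$ and the birth time $\tau_v=0$. Put
$V_{0,a}=\sum_{v<M}(\lh_{v,a}-\E\lh_{v,a})$.
\item For each cell $i$, use Lemma~\ref{lem:paths} with $\phi_a=\lh_a$ to sample a
list of $\bar n_i$ outlines of initial degree one and numbers $W_{i,a}$. Append
$N$ more independent outlines to the list. Draw an independent Gaussian $\xi_i$
of mean zero and variance $\mb_i$.
\item Form
\begin{equation}
\label{eq:Y}
V_{i,a}=\xi_i\mh_a+W_{i,a}\quad(i\ge1),\qquad
f=\sum_{i=0}^{j-1}V_{i,j-i}\ \text{ on }I_j,\qquad Y=\Yb+\res f.
\end{equation}
Let $\mu_j=\int_{I_j}Y$ and $n_j=\lfloor\mu_j+\xi_j\rfloor$. Place $n_j$ sorted
independent birth times of density $Y/\mu_j$ in $I_j$, and give the $l$th of them
the $l$th outline of list $j$. Number the births
$\tau_M<\tau_{M+1}<\cdots$, stopping at $\tau_{N-1}$.
\item Complete each outline to a profile, using the conditional law. Each node
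$t\ge M$ independently chooses the parent $v<t$ with probability proportional to
$\lambda_v(\tau_t-\tau_v)$.
\end{enumerate}

\subsection{The Algorithm for Superlinear Kernels}
\label{sec:super}

Let $\al>1$. As in Ref.~\cite{MM}, we grow a seed until the gel node is
established, and then let that node absorb all links not sent elsewhere. The new
point is that $Z(t)$ can be replaced by a tabulated number. For superlinear
kernels we use the parameters
\begin{equation}
\label{eq:superpar}
r=\Big\lceil\frac{16}{\al-1}\Big\rceil,\quad n_0=\lceil L^{8A}\rceil,\quad
K=\lceil n_0^{(\al+3)/(\al-1)}\rceil,\quad
t_0=\lceil K^{3\al/(\al-1)}\rceil,\quad M=t_0^2.
\end{equation}
Given a distinguished node $g$, call the other nodes \emph{ordinary}. Put
$F^*(k)=F(k)$ for $k<K$ and $F^*(k)=0$ otherwise, and put
$Z^*(t)=\max\{Z(t),(t/2r)^\al\}$. In the \emph{capped process}, node $t\ge t_0$
chooses an ordinary node $v$ with probability $F^*(k_v)/Z^*(t)$, and chooses $g$
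with the remaining probability. Let $z_t$ be the mean of $Z^*(t)$ when the capped
process starts at time $t_0$ from the star centered on $g=0$. With either
denominator, $Z^*(t)$ or $z_t$, the total probability of the ordinary nodes is at
most
\begin{equation}
\label{eq:q}
(2r)^\al K^\al t^{1-\al}\le1/2.
\end{equation}

The algorithm samples a seed of $M$ nodes and lets $g$ be a node of largest
degree. Independently, each node $t\ge M$ is \emph{active} with probability
$(t-1)K^\al/z_t$. An active node names a uniform ordinary node $v<t$ and draws a
uniform number $U_t$. It attaches to $v$ if $U_t<F^*(k_v(t))/K^\al$. All other
nodes attach to $g$. This is the capped process with $Z^*(t)$ replaced by $z_t$.

The degree of an ordinary node $v$ depends only on the nodes that name it. Their
number is a sum of independent indicators with mean at most
$\sum_{t\ge M}K^\al/z_t\le1$, so it is at most $L^2$ except with negligible
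probability. List them by (F3). Following the degree of $v$ through the list is a
reachability problem of polylog size. Thus the algorithm has constant depth.

\subsection{Linear and Constant Kernels}

For $\al=0$ the parents are independent and uniform. For $\al=1$ we use the list
of link ends of Refs.~\cite{BB,SS}. Entries $0$ and $1$ belong to node $0$. For
$t\ge1$, entry $2t+1$ belongs to node $t$, and entry $2t$ copies the owner of a
uniform earlier entry. That owner is the parent of $t$. This gives $P_N$, since
node $n$ owns $k_n(t)$ of the first $2t$ entries. Tracing the chains of copies by
doubling takes $\ord(\log\log N)$ steps, as in Ref.~\cite{MM}. The classical
correspondence between recursive trees and permutations~\cite{St} makes the
tracing unnecessary.

Place entry $0$ at $x_0=0$ and each other entry $i$ at an independent uniform
$x_i\in(0,1)$. Let the \emph{source} of $i$ be the nearest entry to its left that
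has a smaller index. The rank of $x_i$ among $x_1,\dots,x_i$ is uniform and
independent of the order of the earlier entries. So the sources are independent,
and that of $i$ is uniform on $\{0,\dots,i-1\}$. Moreover, $j$ lies on the chain
of sources from $i$ exactly when $x_j\le x_i$ and $j$ is the smallest index placed
in $[x_j,x_i]$. The parent of $t$ is $\lfloor j/2\rfloor$, where $j$ is the
largest entry on the chain from $2t$ that is odd or zero. All of this is computed
by (F1). With $\ord(\log N)$ digits for each $x_i$, ties have probability
$\ord(N^{-A})$. This proves Theorem~\ref{th:main} for $\al=0$ and $\al=1$.

\section{Accuracy and Efficiency of the Algorithms}
\label{sec:eff}

\subsection{Accuracy when $0<\al<1$}
\label{sec:effsub}

Fix a seed with degrees at most $K$. The symbol $\epsilon$ stands for any bound
of the form $C(JH|S|)^Cw^{-c}$ with positive constants $C,c$ independent of $w$.
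None of $J$, $H$ and $S$ depends on $w$. We may therefore take $w$ to be a large
enough power of $L$ that every such bound below is at most $L^{-3A}$, and that
$M\ge HL^2$.

The \emph{environment} consists of the seed profiles and, for each cell $i$, its
list of profiles (extended to be infinite) and its numbers $W_{i,a}$. We compare
three laws for the environment and the birth times. In all three, profiles are
handed out and parents are chosen as in stages 3 and 4.
\begin{itemize}
\item Under $P$, births occur at the rate
$\Lambda(\tau)=\sum_{\tau_v<\tau}\lambda_v(\tau-\tau_v)$.
\item Under $P'$, births occur at the rate $Y$ of Eq.~\eqref{eq:Y}, but with
$\xi_i=n_i+U_i-\mu_i$. Here $n_i$ is the number of births in cell $i$ and the
$U_i$ are independent uniform numbers. This is well defined because $Y$ on a cell
depends only on earlier cells.
\item $P''$ is the law produced by the algorithm.
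\end{itemize}
Without the conditioning of profiles, Lemma~\ref{lem:cox} would make $P$ exactly
the embedded process continued from the seed. The conditioning has a negligible
effect on the first $N$ nodes, and by Eq.~\eqref{eq:slow} these are born by time
$T$ except with probability $\ord(1/N)$. It suffices to compare $P$ with $P''$.

\emph{The rate $Y$ stays near $\Yb$.} Regard the seed as cell $0$, with
$\mb_0=M$. Call cell $i$ \emph{regular} if $|V_{i,a}|\le\mb_i^{2/3}$ for all $a$.
We abandon the process at the end of the first irregular cell. Let $\theta$ be
that time, or $T$ if there is none. For $\tau\ge s_i$, Eq.~\eqref{eq:m} gives
\[
\Yb(\tau)\ge\mb_i/2+\int_{s_i}^\tau m(\tau-s)\Yb(s)\,ds,
\]
so $\Yb(\tau)\ge\frac12\mb_i(\res1)(\tau-s_i)$. A regular cell $i$ contributes at
most $\mb_i^{2/3}(\res1)(\tau-s_i)$ to $|\res f(\tau)|$. Hence on every history,
up to time $\theta$,
\begin{equation}
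\label{eq:close}
|Y-\Yb|\le2J(M\delta/2)^{-1/3}\,\Yb\le\epsilon\Yb .
\end{equation}
Under $P'$, given regular earlier cells, $n_i$ is Poisson with mean
$\mu_i\le2\mb_i$. By Eq.~\eqref{eq:ybar}, the right side of Eq.~\eqref{eq:paths}
with $n=\bar n_i$ is at most $\epsilon\mb_i$. So $\E V_{i,a}^2=\ord(H^2\mb_i)$,
and this also holds for $i=0$. Chebyshev's inequality and a union bound give
$P'(\theta<T)\le\epsilon$.

\emph{Comparison of $P'$ and $P''$.} Given the environment and the earlier cells,
these laws differ only in the distribution of $\mu_i+\xi_i$. Under $P'$ it is a
Poisson variable of mean $\mu_i$ plus a uniform number, a standard
smoothing~\cite{Ca}. Under $P''$ it is Gaussian with mean $\mu_i$ and variance
$\mb_i$. By Stirling's formula, within distance $\mu_i^{3/5}$ of $\mu_i$ the first
density is $1+\ord(\mu_i^{-1/5})$ times the Gaussian density of mean and variance
$\mu_i$. The remaining mass is $\ord(\mu_i^{-1/5})$ by Chebyshev's inequality.
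Changing the variance to $\mb_i$ costs $\ord(|\mu_i/\mb_i-1|)$. Using
Eq.~\eqref{eq:close} and coupling cell by cell, the distance between $P'$ and
$P''$ is at most $\epsilon$.

\emph{Comparison of $P$ and $P'$.} We use the Hellinger method of Kabanov, Liptser
and Shiryaev~\cite{KLS}. Writing $\E'$ for expectation under $P'$, put
\[
\gamma=\E'\int_0^\theta\frac{(\Lambda-Y)^2}{Y}\,d\tau,\qquad
\Phi(\tau)=\frac12\int_0^\tau(\sqrt\Lambda-\sqrt Y)^2\,ds,
\]
so that $\E'\Phi(\theta)\le\gamma/2$. Fix the environment and the $U_i$. Then both
rates are functions of the past births. Stop both processes at $\theta$ or when
$\Phi$ reaches $x$, whichever comes first. A stopped history with births $b_l$ has
density $e^{-\int\Lambda}\prod_l\Lambda(b_l)$ under $P$, and the same expression
with $Y$ under $P'$. The geometric mean of these is $e^{-\Phi}$ times the density
for the rate $\sqrt{\Lambda Y}$. The latter integrates to one, since this rate is
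at most linear in the number of nodes and causes no explosion. So the stopped laws
have Hellinger affinity at least $e^{-x}$, and distance at most $\sqrt{2x}$. Under
$P'$, the stop occurs before $T$ with probability at most
$\epsilon+\gamma/(2x)$. Taking $x=\gamma^{2/3}$,
\begin{equation}
\label{eq:hell}
{\rm dist}(P,P')\le2\gamma^{1/3}+\epsilon .
\end{equation}

\emph{The estimate of $\gamma$.} Let $b_{i,l}$ and $\lambda_{i,l}$ be the time and
profile of the $l$th birth in cell $i$. For $\tau\in I_j$ with $\tau\le\theta$,
the renewal equation for $Y$ and the identity $\xi_i=n_i+U_i-\mu_i$ give
\begin{equation}
\label{eq:split}
\Lambda(\tau)-Y(\tau)=\sum_{i=0}^jG_i+\sum_{i=1}^{j-1}(B_i-U_i\mh_{j-i}),
\end{equation}
where, for $0<i<j$,
\begin{align*}
G_0&=\sum_{v<M}\big[\lambda_v(\tau)-\lh_{v,j}-\E(\lambda_v(\tau)-\lh_{v,j})\big],\\
G_i&=\sum_{l\le n_i}\big[\lambda_{i,l}(\tau-b_{i,l})-\lh_{i,l,j-i}\big]
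     -\int_{I_i}[m(\tau-s)-\mh_{j-i}]Y(s)\,ds,\\
G_j&=\sum_{b_{j,l}<\tau}\lambda_{j,l}(\tau-b_{j,l})
     -\int_{s_{j-1}}^\tau m(\tau-s)Y(s)\,ds,\\
B_i&=\sum_{l\le n_i}(\lh_{i,l,j-i}-\mh_{j-i})-W_{i,j-i}.
\end{align*}
Set the terms of a cell to zero if the process was abandoned before that cell. Now
reveal the environment and the births one cell at a time. Given the earlier cells,
the births of a cell and their profiles form an independently marked Poisson
process under $P'$. So the $G_i$ are martingale differences, and their variances
add.

Profiles are monotone. For an age $x\le T$ within $\delta$ of $s_a$, this gives
\[
\E(\lambda(x)-\lh_a)^2\le\beta_a\equiv
2H\,\E[\lambda(\min(s_{a+1},T))-\lambda(s_{a-1})]+2H^2\delta^2 .
\]
By telescoping, $\sum_{a=1}^J\beta_a\le6H^2$ for every initial degree. The
variance formula for Poisson sums, Eq.~\eqref{eq:close} and the monotonicity of
$\Yb$ yield
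\[
\E'G_0^2\le\sum_{v<M}\beta_j^{(v)},\qquad
\E'G_i^2\le2\delta\,\Yb(\tau)\beta_{j-i},\qquad
\E'G_j^2\le2\delta H^2\,\Yb(\tau),
\]
where $\beta^{(v)}$ refers to initial degree $k_v$. Divide by
$Y\ge\Yb/2\ge M/4$ and integrate over $\tau$. The first sum in
Eq.~\eqref{eq:split} then contributes $\ord(\delta H^2T)$ to $\gamma$.

Given the earlier cells, $n_i$ is independent of list $i$. Replacing $n_i$ by
$\bar n_i$ therefore changes $B_i$ by a quantity of mean square at most
$H^2\E'|n_i-\bar n_i|\le\epsilon\mb_i$. After this replacement
Lemma~\ref{lem:paths} applies, so $\E'B_i^2\le\epsilon\mb_i\le\epsilon\Yb(\tau)$.
Also $(U_i\mh_{j-i})^2\le H^2\le\epsilon\Yb(\tau)$. By the Cauchy--Schwarz
inequality the second sum in Eq.~\eqref{eq:split} contributes at most $\epsilon$.
Thus
\[
\gamma=\ord(\delta H^2T)+\epsilon=\ord(L^{-3A})
\]
by Eq.~\eqref{eq:delta}. Together with Eq.~\eqref{eq:hell} and
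Lemma~\ref{lem:seed}, this shows that the algorithm has error $\ord(L^{-A})$.

\subsection{Depth when $0<\al<1$}

Stages 1 and 2 have constant depth by Lemmas~\ref{lem:seed} and \ref{lem:paths}
and (F2). In stage 3, $\int_0^\tau Y$ is a linear combination of the polylog many
functions $\int_0^\tau\res m_k$ and $\int_0^\tau\res{\bf 1}_{I_j}$, and so is
$\int_0^\tau\Yb$. These functions do not depend on the sample and are tabulated on
a polynomially fine grid. We evaluate $\int_0^\tau Y$ at all grid points by (F2),
invert it by (F1), and apply the inverse to the sorted numbers of
Lemma~\ref{lem:sort}. The $n_j$ are polynomial by Eqs.~\eqref{eq:ybar} and
\eqref{eq:close}, and numbering the births only requires partial sums of
$n_1,\dots,n_J$.

Stage 4 is done by rejection. We bound its failure probability under $P$; passing
to $P''$ adds only $\ord(L^{-A})$. Each node $t$ makes $\lceil4HL^2\rceil$
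independent uniform proposals $v<t$, accepts each with probability
$\lambda_v(\tau_t-\tau_v)/H$, and takes the first one accepted. Under $P$ the
values $\lambda_v(0)$, in order of birth, are independent, lie in $[0,H]$ and have
mean at least $1/2$. By the Chernoff bound, $\sum_{v<t}\lambda_v(0)\ge t/4$ except
with probability $e^{-t/(16H)}$, which is negligible for $t\ge M$. A proposal then
succeeds with probability at least $1/(4H)$, so all nodes find parents except with
negligible probability.

The number of proposals to a given node is a sum of independent indicators with
mean $\ord(HL^3)$. Except with negligible probability it is at most $HL^4$. Each
profile is therefore needed at only polylog many ages, which (F3) lists. These
ages depend on the profiles only through their outlines.

Given an outline, $R$ and the $J$ pieces of $(D,\sigma)$ are independent. A piece
is distributed as a fresh piece with the prescribed starting degree, conditioned
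on its final degree and its rounded increment. Likewise $R$ is conditioned on its
rounded logarithm. For each of them we run $N^2$ independent trials and keep the
first that matches. A trial draws at most $2K$ jumps of $D$, sorts them with the
required ages, and draws the increments of $\sigma$ between consecutive points
from tables. This uses only (F1) and (F2). For a given starting degree, an outcome
of probability $p$ is prescribed with probability at most $2p$, so it is
prescribed and missed with probability at most $2p(1-p)^{N^2}\le2N^{-2}$. There
are $N$ nodes and polylog many pieces, degrees and outcomes. The total failure
probability of the trials is thus a polylog multiple of $1/N$.

\subsection{Accuracy when $\al>1$}
\label{sec:effsuper}

We need a quantitative form of the gelation found in Ref.~\cite{KR}. The proof
uses explosion times, following Oliveira and Spencer~\cite{OS}.

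\begin{lemma}
\label{lem:gel}
Let $n_0$ be any large integer, and define $r$ and $K$ as in
Eq.~\eqref{eq:superpar}. With probability $1-\ord(n_0^{-1/8})$, the following hold
for the whole infinite growth process. (a) Every node $s\ge n_0$ has fewer than
$r$ descendants. (b) At most one node reaches degree $K$. (c) The maximum degree
$\Delta_t$ is at least $t/2r$ for all $t\ge4rn_0K$.
\end{lemma}

\begin{proof}
Since $Z(t)\le2t\Delta_t^{\al-1}$, the maximum degree increases with probability
at least $\Delta_t/2t$. Hence
\[
\E[\Delta_{t+1}^{-1}\,|\,\text{past}]\le\Big(1-\frac1{4t}\Big)\Delta_t^{-1}.
\]
So $t^{1/4}/\Delta_t$ is bounded by a non-negative supermartingale started at
$1/2$. By the maximal inequality, $\Delta_t\ge t^{1/8}$ for all $t\ge n_0$ except
with probability $n_0^{-1/8}$.

In continuous time, a node of degree $k$ acquires infinitely many children after a
further time $\rho$ with $\E\rho=\ord(k^{1-\al})$. Minkowski's inequality gives
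$\E\rho^r\le r!(\E\rho)^r$. Every node of the discrete process is born before this
explosion.

Condition on the network just after node $s$ is born, and let $\rho$ belong to a
node of maximum degree. That node is not $s$, so $\rho$ is independent of the
future subtree of $s$. Until $s$ has $r$ descendants, the total rate of its
subtree is at most $(2r)^\al$. It gains $r$ descendants within time $\rho$ with
probability at most $\E((2r)^\al\rho)^r/r!$. This is $\ord(s^{-2})$ when
$\Delta_{s+1}\ge s^{1/8}$, and summing over $s\ge n_0$ proves (a).

Given (a), statement (b) concerns only nodes $u,v<n_0$. Condition on the network
of $n_0$ nodes. Let $T_u$ be the time $u$ needs to reach degree $K$, and $\rho_u$
the further time to its explosion. Both nodes reach degree $K$ in the discrete
process only if $|T_u-T_v|\le\rho_u+\rho_v$. These four variables are independent,
and $T_u$ has density at most $(n_0+1)^\al$. A union bound gives the probability
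$\ord(n_0^{\al+2}K^{1-\al})=\ord(1/n_0)$.

Finally, by (b) the first $n_0$ nodes have at most $n_0K+\Delta_t$ children at
time $t$. By (a), $t\le n_0+r(n_0K+\Delta_t)$, which implies (c).
\end{proof}

Since $t_0\ge4rn_0K$, the true process and the capped process, with $g$ of largest
degree at time $t_0$, can be coupled to agree except with probability
$\ord(n_0^{-1/8})=\ord(L^{-A})$. On this event $g$ is also the node selected by
the algorithm. It remains to justify replacing $Z^*(t)$ by $z_t$.

The list of ordinary degrees determines $Z^*(t)$ and evolves as a Markov chain.
Suppose two such lists, with entries at most $K$, differ in $d$ places at time
$t$. The two degrees of $g$ then differ by at most $Kd$, so the two values of
$Z^*(t)$ differ by
\begin{equation}
\label{eq:lip}
\ord(K^\al t^{\al-1}d).
\end{equation}
Couple the next choices maximally. A place where the lists agree becomes a
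disagreement with probability at most $K^\al$ times the difference of the two
values of $1/Z^*(t)$. The expected number of new disagreements is therefore
$\ord(K^{2\al}t^{-\al}d)$. Because
$K^{2\al}\sum_{t\ge t_0}t^{-\al}=\ord(K^{-\al})$, the expected number of
disagreements never exceeds $2d$ at later times.

Two outcomes of a single step differ in at most two places. By
Eq.~\eqref{eq:lip}, the Doob martingale of $Z^*(t)$ thus has increments
$\ord(K^\al t^{\al-1})$. Any initial list differs from that of the star in fewer
than $t_0$ places. So, for every initial list and every $t\ge M=t_0^2$,
\begin{equation}
\label{eq:conc}
\E(Z^*(t)-z_t)^2=\ord\big(K^{2\al}t^{2\al-2}(t+t_0^2)\big)
=\ord(K^{2\al}t^{2\al-1}).
\end{equation}

In a given state, let $q$ be the probability that the algorithm chooses an
ordinary parent. The $\chi^2$ divergence of the capped step from the algorithm's
step is exactly
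\[
\frac{q}{1-q}\Big(\frac{z_t}{Z^*(t)}-1\Big)^2 .
\]
Relative entropy is at most $\chi^2$. By the chain rule and Eqs.~\eqref{eq:q} and
\eqref{eq:conc}, the relative entropy of the two evolutions after time $M$ is
\[
\ord\Big(K^{3\al}\sum_{t\ge M}t^{-\al}\Big)=\ord(K^{-3\al}).
\]
Pinsker's inequality and Lemma~\ref{lem:seed} now give total error
$\ord(L^{-A})$.

Lemma~\ref{lem:gel} also proves Theorem~\ref{th:exact}(b). Take
$n_0=\lceil L\rceil$. An address in a tree of $n$ nodes has index sum below $n$,
and hence weight at most $2^n$. On event (a), the address of any of the first $N$
nodes consists of an address among the first $n_0$ nodes, possibly followed by one
index below $N$ and an address in a tree of at most $r$ nodes. Its weight is at
most $W=2^{r+1}N^2$. Since $t\le Z(t)\le(2t)^\al$, the gaps between births are
again inverse polynomial, and the rest of Sec.~\ref{sec:exact} applies.

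\subsection{Finite Precision}
\label{sec:round}

The circuits keep $C'\log N$ binary places, where $C'$ is chosen after all other
constants. We couple them to the ideal algorithms. Only polynomially many real
variables occur, and outside an event of probability $\ord(1/N)$ all are
polynomially bounded. Each primitive variable is drawn from a one dimensional law
using a table of its quantile function. That function is monotone, so a polynomial
table reproduces the variable to within any prescribed inverse polynomial, except
with any prescribed inverse polynomial probability.

The arithmetic magnifies errors only by polynomial factors. In particular, the
long products in Lemma~\ref{lem:sort} have factors in $[0,1]$, and the function
$\int_0^\tau Y$ that we invert has slope at least one. The laws of the increments
of $\sigma$ depend on real interval lengths. By Eq.~\eqref{eq:hidden} an increment
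has mean at most the length of its interval, so changing that length by $\eta$
changes the increment by at most $\eta$ in mean.

Every discrete decision, such as a rounding, a letter, an ordering or an
acceptance, is a comparison involving a variable of polynomially bounded density.
The only exception is $\bar n_j$, for which the analysis allows whichever integer
the circuit computes. For large $C'$, a union bound shows that all decisions agree
with the ideal ones except with probability $\ord(1/N)$. This completes the proof
of Theorem~\ref{th:main}.

\section{Discussion}
\label{sec:disc}

For every fixed $\al\ge0$, the full history of a preferential attachment tree can
be sampled with vanishing error by non-uniform circuits of constant depth. When
sums are counted as single steps, exact sampling takes a constant number of steps
with high probability for every real $\al$, including the negative exponents left
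open in Ref.~\cite{MM}. By either measure, the structural transition at $\al=1$
does not separate bounded depth from growing depth.

These are statements about depth, and the algorithms are not meant as practical
generators. They use a large polynomial number of processors. Our bound on the
depth in Theorem~\ref{th:main} grows with $A$, and also as $\al$ approaches $1$
from either side. We do not claim that the tables can themselves be computed in
constant time.

We have not shown that exact sampling, or polynomially small error for
$\al\notin\{0,1\}$, is possible in constant depth without long sums. Nor have we
removed the sums for $\al<0$, where the construction of Lemma~\ref{lem:cox} is not
available. Finally, the branching description used here relies on each node making
a single link, and our results do not cover models with several links per node.

\end{document}
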